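# Optimal Data Efficiency of Automaton Identification in Polynomial Time

Claude

*Autonomous unpublished manuscript*

Gold (1978) suggested that automaton identification from given data must trade data against time, and left open whether optimal data efficiency is attainable in polynomial time. It is shown here that it is. A polynomial time rule is constructed such that, however positive integer costs are assigned to experiments, no rule identifies every finite automaton from data as cheap and some automaton from cheaper data. A second polynomial time rule converges on every body of data from a finite automaton, however incomplete, and is optimal when data are measured by total length. The first result extends to machines which are polynomially learnable from queries and satisfy certain closure, comparison, and length conditions. By contrast, with at least two inputs and two outputs, the *NP*-hard rule which tries automata in order of size always fails to be optimal for some assignment of costs.

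*Contents.* 1. *Introduction.* 2. *Summary of Results.* 3. *Terminology and Notation.* 4. *Identification by Correction.* 5. *Theorem 1: Perfect Reluctant Rules Are Optimal.* 6. *Theorem 2: Optimal Data Efficiency in Polynomial Time.* 7. *Theorem 3: Arbitrary Sets of Experiments.* 8. *Theorem 4: Other Classes of Machines.* 9. *Theorem 5: Minimum Automaton Identification Wastes Data.*

## 1. INTRODUCTION

### *The Data-Time Question*

An identification rule receives finitely many observations of a black box and guesses a finite automaton. Gold (1978) compared two such rules. One guesses a smallest automaton which agrees with the observations. He regarded it as making optimal use of data, and proved it *NP*-hard to compute. The other runs in polynomial time but discards whatever data it cannot readily use. He inferred that data may have to be traded against time, but left open whether a polynomial time rule can be *optimally data efficient*. This means that no other rule identifies every black box from as little data and some black box from less.

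The purpose of this paper is to construct such a rule. One rule is optimal whether data are measured by their number, by their total length, or by any other positive integer costs. Its competitors need not be computable.

### *Earlier Work*

Both sides of Gold's comparison have been strengthened. Unless *P* = *NP*, one cannot find in polynomial time an automaton which agrees with the data and has size polynomial in the minimum (Pitt and Warmuth, 1993). Prediction from random data is hard under cryptographic assumptions (Kearns and Valiant, 1994).

On the other side, Oncina and García (1992) gave a polynomial time state merging rule, and de la Higuera (1997) made identification from polynomial time and data a general criterion. Query algorithms can be converted into rules which meet this criterion (Goldman and Mathias, 1996; Bohn and Löding, 2021). These results bound the required data by a polynomial. They do not exclude a rule which is better on some boxes and worse on none. Kirkpatrick *et al.* (2019) study the least possible worst-case number of data for a class.

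### *Sources of the Method*

The rules below read the data in a fixed order and retain only their own errors. Floyd and Warmuth (1995) used this device for sample compression. Here it is combined with a further requirement: once the rule has passed over a missing datum, the value which it guessed for that datum is never changed. Each box then has a unique minimal identifying set. For finite classes this uniqueness appears in the representation maps of Kuzmin and Warmuth (2007) and Chalopin *et al.* (2022). The proof of optimality is modeled on the Kraft inequality.

Reconstruction of an automaton from all sufficiently short experiments goes back to Trakhtenbrot and Barzdin (1973). Ordered examples and least counterexamples were studied by Porat and Feldman (1991) and Ibarra and Jiang (1991). For $n$ states and $p$ inputs, Birkendorf *et al.* (2000) showed that $pn^2$ least counterexamples suffice in polynomial time. They obtained $O(pn\log n)$ for leveled automata, and for all automata if time is unrestricted. Lemma 5 gives $O(pn\log n)$ for all automata in polynomial time, by a count related to the smaller-half argument of Hopcroft (1971). Postponing work until there are enough data to pay for it is a familiar device; see Pitt (1989).

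## 2. SUMMARY OF RESULTS

### *Meanings of Optimal Data Efficiency*

Gold (1978) left the notion informal. It has two natural readings, and both are treated.

The first is that of Gold (1967). All the data of a box are presented in some order. The *learning time* is the moment from which all guesses are correct. A rule is *optimal in learning time* if no rule is as fast on every presentation of every box and faster on some. This property is comparatively easy to obtain. It essentially asks that a guess agree with the data and be kept until refuted (Jantke and Beick, 1981).

The second follows the wording of the 1978 paper, which compares the sizes of data sets. A data set is *characteristic* for a box if the rule guesses that box from it, whatever further correct data are added. A *cost* assigns a positive integer $c(x)$ to each experiment $x$, and the cost of a data set is the sum over its experiments. Write $c(g,b)$ for the least cost of a characteristic set of box $b$ under rule $g$, or $\infty$ if there is none. Then $g$ is *optimal for* $c$ if there is no rule $g'$ such that

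$$c(g',b)\le c(g,b)\ \text{ for all } b,\qquad c(g',b)<c(g,b)\ \text{ for some } b.$$

A cost is *proper* if it takes each value only finitely often. Total length, $c(x)=|x|$, is proper. The number of data, $c(x)=1$, is not. The latter case is harder, because a competitor may use arbitrarily long experiments at no extra charge. I know of no earlier rule for finite automata, of any running time, which has been proved optimal for it.

### *Optimal Rules in Polynomial Time*

Theorem 1 gives conditions for optimality. Theorem 2, the principal result, gives a rule for finite automata with these properties:

1. It runs in polynomial time and always agrees with the data.
2. It is optimal in learning time and for every cost.
3. It identifies a box with $n\ge2$ states and $p$ inputs from $O(pn\log n)$ data.

Gold also expected that, for a fixed box and a large body of data from reasonable experiments, identification should take asymptotically linear time. Theorem 3 gives a form of this for every set of experiments, by a rule which is optimal in learning time and for every proper cost. Theorem 4 extends the first two properties, with polynomial data, to other machines, including weighted automata over a finite field.

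### *Data-Time Tradeoff*

In the sense of Gold's question, then, no tradeoff is necessary. Theorem 5 shows that the slow rule can be the more wasteful one. Given at least two inputs and two outputs, every minimum automaton identification rule needs $\Omega(n^2)$ data for some boxes with at most $n$ states.

Optimal means undominated. No rule is cheapest for every box, since any one box can be guessed from no data. The rules given here need not produce small automata from arbitrary data, so they do not conflict with the hardness results above. I do not know whether one rule can have the properties of both Theorems 2 and 3.

## 3. TERMINOLOGY AND NOTATION

### *Strings*

The input alphabet $U$, with $p$ letters, and the output alphabet $Y$ are fixed and finite. The null string is $\phi$, and $U^+$ is the set of non-null strings. Strings are ordered by length and then alphabetically. Thus $v<v'$ implies $vz<v'z$ and $zv<zv'$. The phrase *through* $x$ means on all non-null strings $\le x$.

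### *Black Boxes and Finite Automata*

A *black box* is a function $b:U^+\to Y$. Automata are Mealy automata, and $A(x)$ is the last output of $A$ on input $x$. A box *has $n$ states* if its smallest realization does. Except in Theorems 1 and 4, all boxes have finitely many states.

To *patch* $A$ at $x$ is to change its output on $x$ alone. This takes $|x|$ additional states, one for each proper prefix of $x$. The least string which distinguishes two states can be found in polynomial time by breadth-first search on pairs of states.

**LEMMA 1.** *If two automata have $N$ states together, the $j$th string on which they differ, if it exists, has length less than $jN$.*

*Proof.* Two inequivalent states among $N$ are distinguished by a string of length less than $N$ (Moore, 1956). Suppose the automata differ on a string longer than $l$. Its prefix of length $l$ leads them to inequivalent states. So they differ on a string whose length lies strictly between $l$ and $l+N$. Apply this with $l$ the length of the $(j-1)$th such string, or $l=0$ if $j=1$. ∎

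### *Data and Characteristic Sets*

A *data set* $D$ is a finite partial function from $U^+$ to $Y$. The number of its data is $|D|$. Running time is measured against the total length of its strings. The notation $D\subseteq b$ means that $b$ agrees with $D$, and $D-x$ is $D$ without its datum at $x$.

For a data set $C\subseteq b$, the *interval* $[C,b]$ consists of the data sets $D$ with $C\subseteq D\subseteq b$. A *rule* $g$ maps data sets to machines, and $g(D)=b$ means that the guess realizes $b$. So $C$ is characteristic for $b$ when $g=b$ throughout $[C,b]$.

Let $C\subseteq b$ and $C'\subseteq b'$, where $b\ne b'$. These sets *clash* if $C\subseteq b'$ and $C'\subseteq b$. This happens exactly when $[C,b]$ and $[C',b']$ intersect. Hence characteristic sets of one rule never clash. Conversely, if one set is chosen for each box and no two clash, they are characteristic sets of some rule.

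### *Perfect and Reluctant Rules*

A rule with guesses in a class of boxes is *perfect* for that class if each box $b$ of the class has a data set $D_b\subseteq b$, its *basis*, such that

$$g(D)=b\quad\text{if and only if}\quad D\in[D_b,b].$$

These intervals then partition the collection of all data sets. In particular, the guess always agrees with the data.

A perfect rule is *reluctant* if for every $k$ there is a finite set $F$ of strings with the following property. Whenever $|D_b|\le k$ and $x$ is a string of $D_b$ outside $F$, the box $g(D_b-x)$ differs from $b$ only at $x$. Informally, the rule does not generalize from a few very long experiments.

## 4. IDENTIFICATION BY CORRECTION

### *Runs*

Let $D$ be a finite or infinite partial function. Start with a fixed automaton $A_0$. At step $k=1,2,\ldots$, stop if $A_{k-1}$ agrees with $D$. Otherwise let $x_k$ be the least string on which it disagrees. The datum $(x_k,D(x_k))$ is the $k$th *correction*.

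An *update procedure* computes $A_k$ from the first $k$ corrections alone, subject to

$$A_k(x_k)=D(x_k),\qquad A_k(x)=A_{k-1}(x)\ \text{ for all } x<x_k. \tag{1}$$

The second condition applies also where $D$ is undefined. Since $A_k$ agrees with $D$ through $x_k$, the strings $x_k$ increase. So the *run* on a finite $D$ stops after at most $|D|$ corrections. Its last automaton is the guess $g(D)$.

**LEMMA 2.** *Suppose the run on $D$ stops with guess $b$ and set of corrections $C$. Then the run on any finite or infinite $D'$ with $C\subseteq D'\subseteq b$ is the same. If the run on every box stops, then $g$ is perfect, and $D_b$ is the set of corrections in the run on $b$.*

*Proof.* By (1), $A_{k-1}$ agrees before $x_k$ with all later guesses, hence with $b$, hence with $D'$. It disagrees with $D'$ at $x_k$, since $C\subseteq D'$. By induction the two runs make the same corrections, and both stop at $b$.

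The run on $b$ can stop only with guess $b$, so $g=b$ on $[D_b,b]$. Conversely, if $g(D)=b$, take $D'=b$. The corrections made on $D$ are then $D_b$, so $D_b\subseteq D\subseteq b$. ∎

### *State Characterization from an Initial Segment*

Given an automaton $P$ and a string $x\in U^+$, an automaton $FA(P,x)$ will be built from the values of $P$ through $x$.

The *row* of a string $v$ has the entry $P(ve)$ in each *column* $e\in U^+$ with $ve\le x$, and no other entries. The columns of a row form an initial segment of $U^+$. If $r<v$, every column of $v$ is a column of $r$. Two strings *conflict* in a column if both have entries there and these differ. So if $r<v$ do not conflict in any column, the row of $r$ contains the row of $v$.

The set $T$ of *test states* consists of the strings which conflict with every earlier string. It contains $\phi$. By induction, the row of any $v\notin T$ is contained in the row of an earlier test state. If the row of $r<v$ contains that of $v$, then the row of $ru$ contains that of $vu$ for each $u\in U$. So $T$ is closed under prefixes. Any automaton which agrees with $P$ through $x$ sends distinct test states to distinct states. In particular, $T$ is finite.

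Put $X(T)=TU-T$. Each $v\in X(T)$ is assigned a test state $t(v)$ by voting. Let $R$ consist of those $r<v$ in $T\cup X(T)$ whose rows contain the row of $v$. This set is not empty. While two members of $R$ conflict, do the following:

1. Take the least column in which two members conflict.
2. Choose a most frequent entry of that column among the members, breaking ties by a fixed order on $Y$.
3. Retain only the members which have that entry in that column.

Let $t(v)$ be the least survivor. It is a test state, because a survivor outside $T$ has its row contained in that of an earlier test state, which also survives.

The automaton $FA(P,x)$ has state set $T$ and initial state $\phi$. Input $u$ takes $r$ to $ru$ if $ru\in T$, and to $t(ru)$ otherwise. The output is $P(ru)$ if $ru\le x$, and a fixed $y_0\in Y$ otherwise.

**LEMMA 3.** *$FA(P,x)$ agrees with $P$ through $x$, and no automaton with fewer states does so. It can be computed in time polynomial in $|x|$ and the size of $P$.*

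*Proof.* As in Gold's data matrix agreement theorem, use induction on $|e|$ to show that state $r$ responds to $e$ with the entry of $r$ in column $e$, whenever that entry exists. For a single letter this is the definition. For $e=ue'$, the row of the next state contains the row of $ru$, so it has the same entry in column $e'$. Taking $r=\phi$ proves agreement. Minimality was noted above.

The rows may be exponentially long, but they need not be written out. Compute the least $e$ which distinguishes the states of $P$ reached by two given strings. If both rows have column $e$, it is the column of their first conflict. Otherwise they do not conflict. Now $T$ is found by examining the one-letter extensions of known test states in increasing order and comparing each with the earlier test states. Each vote removes a member of $R$, so there are polynomially many votes. ∎

### *The Number of Corrections*

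**LEMMA 4.** *Let $v\in X(T)$ and $t=t(v)$, and suppose $v$ has no entry in column $e$. Let $R_e$ consist of those $r<v$ in $T\cup X(T)$ which have an entry in column $e$ and do not conflict with $t$ in any earlier column. If $R_e$ is not empty, then $t\in R_e$, and the entry of $t$ in column $e$ is a most frequent one among the members of $R_e$.*

*Proof.* A member of $R_e$ has all columns up to $e$. It agrees with $t$, and hence with $v$, on the columns of $v$. So it belongs to the initial $R$. It survives every vote in a column before $e$, because $t$ does.

Votes are taken in increasing columns. Let $R'$ be the set left after the votes before $e$. No two members of $R'$ conflict before $e$. Therefore its members with an entry in column $e$ are exactly those of $R_e$.

If there is a vote in column $e$, the conclusion follows. Otherwise all members of $R_e$ have the same entry there, and it suffices to show that $t$ has column $e$. Either $t$ survives a vote in a later column, or it is the least member of $R'$ and has the longest row. In both cases it has column $e$. ∎

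Consider the run of any update procedure on a box $b$. Call the correction at $x_{k+1}$ *ordinary* if $k\ge1$ and $A_k=FA(b,x_k)$.

**LEMMA 5.** *If $b$ has $n$ states, every ordinary correction has length less than $2n$, and their number is at most*

$$M=pn+\tfrac32(pn+1)\log_2 n.$$

*Proof.* The bound on length follows from Lemmas 1 and 3.

Let $T_b$ consist of the least string reaching each state of $b$. Put $V=\{\phi\}\cup T_bU$, so that $|V|=pn+1$. The set $T$ for $FA(b,x)$ is contained in $T_b$ and only grows as $x$ increases. Also $T\cup X(T)\subseteq V$. At most $pn$ corrections occur at strings of $V$.

Any other ordinary correction occurs at a string $x_{k+1}=ve$, where $v\in X(T)$, $e\ne\phi$, and $T$ is the state set of $A_k$. Let $t=t(v)$. The automaton $A_k$ sends $t$ and $v$ to the same state, and it is correct before $ve$. Since $t<v$,

$$b(ve')=b(te')\ \text{ for all } e'<e,\qquad b(ve)\ne b(te). \tag{2}$$

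Refine the trivial partition of $V$ by the values $b(re)$, $r\in V$, taking the columns $e$ in increasing order. By (2), $v$ and $t$ lie in one class $Q$ just before column $e$, and this column splits $Q$. Charge the correction to this split.

Fix a split $(Q,e)$. Let $y$ be a most frequent value of $b(re)$ on $Q$, and let $m\ge1$ members of $Q$ have other values. At most $m$ of the corrections charged to the split have a value other than $y$. Let those with value $y$ occur at $v_1e<\cdots<v_je$.

If $j\ge2$, apply Lemma 4 to $v_j$ in the automaton which is corrected at $v_je$. At that time $v_1,\ldots,v_{j-1}$ lie in $T\cup X(T)$ and have entries in column $e$. They lie in $Q$ together with $t=t(v_j)$, so they belong to $R_e$. Hence $t\in R_e$. All members of $R_e$ therefore agree with $t$ in every earlier column, and $R_e\subseteq Q$. The entry of $t$ differs from $y$ by (2), and it occurs at least $j-1$ times in $R_e$. Thus $j-1\le m$. In all, the split is charged at most $2m+1\le3m$ times.

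If the split has parts $Q_i$, then

$$2m\le |Q|\log_2|Q|-\sum_i|Q_i|\log_2|Q_i|. \tag{3}$$

Indeed, let $\alpha=1-m/|Q|$. The entropy of the split is at least the binary entropy of $\alpha$, and also at least $\log_2(1/\alpha)$. The former is at least $2(1-\alpha)$ when $\alpha\ge\frac12$, and the latter is so when $\alpha\le\frac12$.

Summed over all splits, the right side of (3) telescopes. The final partition has at most $n$ classes, so the sum is at most $|V|\log_2n$. The total charge is therefore at most $\frac32|V|\log_2 n$. ∎

## 5. THEOREM 1. PERFECT RELUCTANT RULES ARE OPTIMAL

**THEOREM 1.** *Let $g$ be a perfect rule for any class of boxes with finite output alphabet. Then $g$ is optimal in learning time and for every proper cost. If $g$ is also reluctant, it is optimal for every cost.*

### *Proof for Learning Time*

The argument is that of Gold (1967). Let $g'$ be at least as fast as $g$; it may depend on the order of the data. Take any finite sequence of data, with content $D$, and continue it to a presentation of $b=g(D)$. The guesses of $g$ are correct from the end of the finite sequence onward. So $g'$ also guesses $b$ there. Thus $g'$ always guesses the same box as $g$, and is never faster.

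### *Proof for Costs*

Suppose $g'$ has characteristic sets $D'_b$ with $c(D'_b)\le c(D_b)$ for all $b$. It is to be shown that equality always holds.

Fix a positive integer $s$. If $c$ is proper, let $F=\{x:c(x)\le s\}$. Otherwise let $F$ be the finite set provided by reluctance for $k=s$. For a data set $D$, let $L(D)$ be the set of its strings outside $F$, and let $\sigma(D)$ be the cost of its strings inside $F$. Since $s$ is arbitrary, it suffices to prove that

$$L(D'_b)=L(D_b)\ \text{ and }\ \sigma(D'_b)=\sigma(D_b)\qquad\text{whenever } c(D_b)\le s. \tag{4}$$

Suppose not. Choose a counterexample $b$ with $\sigma(D_b)$ least, and subject to this with $|L(D_b)|$ least. Put $E=L(D'_b)$ and $d=\sigma(D'_b)$.

*Step 1: $L(D_b)\subseteq E$ and $d<\sigma(D_b)$.* If $c$ is proper, $L(D_b)$ is empty. Otherwise let $x\in L(D_b)$ and $a=g(D_b-x)$. Then $a\ne b$ because $g$ is perfect. By reluctance, $a$ differs from $b$ only at $x$.

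Since $D_a\subseteq D_b-x$, the choice of $b$ implies that $a$ satisfies (4). So $x$ is not a string of $D'_a$, and $D'_a\subseteq b$. If $x$ were not a string of $D'_b$, then also $D'_b\subseteq a$, which is a clash. Hence $L(D_b)\subseteq E$.

Now $c(D'_b)\le c(D_b)$ gives $d\le\sigma(D_b)$. Equality would force $E=L(D_b)$, and $b$ would not be a counterexample.

*Step 2: there is no room for $D'_b$.* Let $\Omega$ be the finite collection of all data sets $D$ with $L(D)=E$. Let $\mathcal A$ be the finite set of boxes $a$ with

$$L(D_a)\subseteq E,\qquad \sigma(D_a)\le d.$$

Each such $a$ has $c(D_a)\le c(D'_b)\le s$ and $\sigma(D_a)<\sigma(D_b)$. So each satisfies (4), and $b\notin\mathcal A$.

For $0<\lambda<1$, give $D\in\Omega$ the weight

$$\lambda^{\sigma(D)}\prod_{x\in F,\ x\notin \operatorname{dom}D}\bigl(1-\lambda^{c(x)}\bigr).$$

Suppose $C\subseteq a$ and $L(C)\subseteq E$. A member of $\Omega\cap[C,a]$ is specified by choosing freely which further strings of $F$ to include. So $\Omega\cap[C,a]$ has total weight $\lambda^{\sigma(C)}$.

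The intervals of each rule are pairwise disjoint. By (4), the two remainders

$$\Omega-\bigcup_{a\in\mathcal A}[D_a,a]\qquad\text{and}\qquad \Omega-\bigcup_{a\in\mathcal A}[D'_a,a]$$

therefore have equal weight for every $\lambda$.

If $D\in\Omega$ and $\sigma(D)\le d$, then the basis of $g(D)$ is contained in $D$, so $g(D)\in\mathcal A$. Hence the first remainder contains no such $D$, and its weight is $O(\lambda^{d+1})$ as $\lambda\to0$. The second remainder contains $D'_b$, because $g'(D'_b)=b\notin\mathcal A$. Its weight is at least $\lambda^d(1-o(1))$. This is a contradiction. ∎

## 6. THEOREM 2. OPTIMAL DATA EFFICIENCY IN POLYNOMIAL TIME

**THEOREM 2.** *There is a perfect rule $g$ for finite automata with the following properties:*

1. *$g(D)$ agrees with $D$ and is computable in polynomial time.*
2. *$g$ is optimal in learning time and for every cost.*
3. *If $b$ has $n$ states, then $D_b$ has at most $4pn\log_2(2n)$ data, of total length $O(pn^2\log(2n))$. Throughout $[D_b,b]$ the guess is one and the same minimum state realization of $b$.*

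### *The Rule*

Let $A_0$ be the one-state automaton with constant output $y_0$. At step $k$, let $P_k$ be $A_{k-1}$ patched to agree with the $k$th correction. Put

$$A_k=\begin{cases}FA(P_k,x_k)&\text{if this automaton has at most }2^k\text{ states},\\ P_k&\text{otherwise.}\end{cases}$$

In the first case, step $k$ is said to *rebuild*. Condition (1) holds by Lemma 3. When the run stops, the last automaton is minimized.

### *Proof of Theorem 2*

*Time.* By Lemma 3, $A_k$ has no more states than $P_k$. So it has at most $1+|x_1|+\cdots+|x_k|$ states. There are at most $|D|$ steps, and each takes polynomial time.

*Data.* Consider the run on a box $b$ with $n$ states. Here $P_k$ agrees with $b$ through $x_k$. So $FA(P_k,x_k)=FA(b,x_k)$, and this automaton has at most $n$ states.

Let $k_0=\max(1,\lceil\log_2n\rceil)$. Every step $k\ge k_0$ rebuilds, so every correction after the first $k_0$ is ordinary. By Lemma 5 the run stops after at most

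$$k_0+M\le4pn\log_2(2n)$$

corrections. By Lemma 2 the rule is perfect, and it has the same run throughout $[D_b,b]$.

For $k\le k_0$, the string $x_k$ is among the first $k$ on which $b$ differs from the most recently rebuilt automaton, or from $A_0$ if there is none. Lemma 1 gives $|x_k|<2nk_0$. The other corrections have length less than $2n$. This proves property 3.

*Reluctance.* Fix $k$, and let $F$ consist of the strings of length less than $k2^{k+1}$. Suppose that, in any run, a step $j\le k$ rebuilds. Let $i$ be the preceding step which rebuilt, or $0$ if there is none. Then $A_i$ and $A_j$ have at most $2^{k+1}$ states together. Through $x_j$ they differ exactly at $x_{i+1},\ldots,x_j$. So $x_j\in F$ by Lemma 1. Thus, during the first $k$ steps of any run, a correction outside $F$ causes only a patch.

Now let $|D_b|\le k$, and let $x_j\notin F$ be one of its strings. All subsequent corrections are also outside $F$. So $b$ is $A_{j-1}$ patched at $x_j,x_{j+1},\ldots$. The run on $D_b-x_j$ makes the same first $j-1$ corrections, and then patches at $x_{j+1},\ldots$. Its result differs from $b$ only at $x_j$.

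The rule is therefore reluctant, and Theorem 1 gives property 2. ∎

### *Example*

Let $U=Y=\{0,1\}$ and $y_0=0$. Given only the datum $00\to1$, the rule first commits itself to $0\to0$ and $1\to0$. It then builds an automaton with two states. A one-state automaton would fit the datum, but the one-state boxes are already provided for by data on single letters. The datum is thus free to serve as a characteristic set for a two-state box. No minimum automaton identification rule can identify such a box from one datum.

## 7. THEOREM 3. ARBITRARY SETS OF EXPERIMENTS

Given data may omit infinitely many experiments forever. The most that can then be asked is convergence to an automaton which agrees with all the data that will ever be given.

**THEOREM 3.** *There is a perfect polynomial time rule $g^+$ for finite automata with the following properties:*

1. *$g^+$ is optimal in learning time and for every proper cost.*
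2. *The basis of a box with $n$ states has $O(pn\log(2n))$ data, of total length $O(pn^2\log(2n))$.*
3. *Let $D_\infty$ be any partial function which agrees with some finite automaton. There are a finite $C\subseteq D_\infty$ and an automaton $A$ agreeing with $D_\infty$ such that $g^+(D)$ is $A$ whenever $C\subseteq D\subseteq D_\infty$. On these $D$ the running time is linear, with a constant depending on $D_\infty$.*

*Proof.* List all finite automata as $B_1,B_2,\ldots$ in order of size, so that $B_j$ has at most $j$ states and is computable in time polynomial in $j$. Define $A_0$ and $P_k$ as before, and put $l_k=|x_1|+\cdots+|x_k|$.

Step $k$ is a *switch* if $k$ is even and $P_k$ has at most $2l_k$ states. At the $j$th switch, $A_k$ is the automaton which equals $P_k$ through $x_k$ and equals $B_j$ on all later strings. At every other step, $A_k=FA(P_k,x_k)$. Condition (1) holds in both cases.

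*Time.* An automaton with $3|x_k|+1$ states can compare its input with $x_k$. By the product construction, a switch yields at most $2l_k\,j\,(3|x_k|+1)=O(l_k^3)$ states. Any other step adds at most $|x_k|$ states. Hence all the automata have polynomial size, and the rule takes polynomial time.

*Convergence.* Suppose the run on $D_\infty$ never stops. If no switch occurred after step $i$, then $P_k$ would have at most $l_k$ more states than $A_i$ for all $k>i$. For large even $k$ this forces a switch. So there are infinitely many switches. Eventually one uses an automaton $B_j$ which agrees with $D_\infty$. No correction can follow it, which is a contradiction.

Thus the run stops. Lemma 2 shows that $g^+$ is perfect and supplies $C$ and $A$. For $C\subseteq D\subseteq D_\infty$ the same automata are constructed, and the only other work is a fixed number of passes through $D$. This proves property 3. Property 1 follows from Theorem 1.

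*Data.* In the run on a box $b$ with $n$ states, no odd step is a switch. So every even-numbered correction is ordinary, and there are at most $2M+1$ corrections. Since they increase, all but possibly the last have length less than $2n$.

The last has length less than $2n$ too, unless it follows a switch. In that case it is the first string after $x_k$ on which $B_j$ and $b$ differ, where $j\le k\le2M$. The argument of Lemma 1 bounds its length by $|x_k|+n+j$. This proves property 2. ∎

## 8. THEOREM 4. OTHER CLASSES OF MACHINES

A *query algorithm* (Angluin, 1987) may ask for the output of the unknown box on a string. It may also conjecture a machine, and it receives a counterexample if the conjecture is wrong.

**THEOREM 4.** *Let a class of machines, with finite alphabets $U$ and $Y$, satisfy these conditions:*

*(a) Outputs can be computed in polynomial time.*

*(b) From a machine and a data set $D$, one can compute in polynomial time a machine equal to $D$ on its domain and to the given machine elsewhere.*

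*(c) In polynomial time one can decide whether two machines differ, and find the least string on which they do.*

*(d) The $j$th string on which two machines differ has length at most $j$ times a fixed polynomial in their sizes.*

*(e) Some deterministic query algorithm, given least counterexamples, reaches a correct conjecture in time polynomial in the size of the unknown machine. Its conjectures belong to the class.*

*Then the class has a perfect polynomial time rule which is optimal in learning time and for every cost, and whose bases have polynomial total length.*

*Proof.* The guess is kept as a machine, called the *core*, together with a list of patches. Initially the core is a fixed machine and the list is empty. A string is *passed* if it is at most the latest $x_k$ below. It is *settled* if it is passed or the query algorithm has asked for it. The guess will agree with $D$ on settled strings and will never change there.

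In round $k$, stop if the guess agrees with $D$. Otherwise patch it at the least string $x_k$ on which it disagrees. Then, if $|x_k|\le k^2$, advance the query algorithm by one Turing machine step, treating queries as follows:

1. If it asks for a string $z$, patch the guess at $z$ if it disagrees with $D$ there. Then answer with the value of the guess.
2. If it conjectures $H$, and $H$ differs from the guess on a passed string, return the least such string. Otherwise make $H$ the core, patched so as to retain the values on all strings asked for. In this case leave the conjecture pending.

Both $x_k$ and a string patched under item 1 count as corrections.

*Time.* There are at most $|D|$ rounds. So the query algorithm takes at most $|D|$ steps, and its queries have length at most $|D|$. By (a)–(c) the rule takes polynomial time.

*Data.* Consider the run on a box $b$ realized by a machine of size $n$. All answers are correct and all counterexamples are least. By (e), the cores and the strings asked for have size polynomial in $n$.

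The string $x_k$ is among the first $2k$ on which $b$ differs from the current core, since all earlier ones have been patched. By (d), $|x_k|\le k\,\pi(n)$ for a polynomial $\pi$. So the query algorithm is advanced in every round $k\ge\pi(n)$.

A pending conjecture is answered the next time it is considered, because it has meanwhile been corrected on a string which is now passed. A correct conjecture ends the run. Hence the run stops after polynomially many corrections, each of polynomial length.

*Perfection.* Let a run end with guess $b$ and corrections $C$, and let $C\subseteq D'\subseteq b$. When a string becomes settled, either it is corrected, and that datum lies in $D'$, or the guess already equals $b$ there. By induction the run on $D'$ is the same. As in Lemma 2, the rule is perfect.

*Reluctance.* Given $k$, let $F$ consist of the strings of length at most $k^2$. During the first $k$ rounds, every string asked for lies in $F$. Once some $x_j$ lies outside $F$, that round and all later ones up to the $k$th merely patch. As in Theorem 2, deleting such a datum from a basis of at most $k$ data changes the result only at that string. Theorem 1 now applies. ∎

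**COROLLARY.** *The conclusion holds for weighted automata over any fixed finite field, with size measured by dimension.*

*Proof.* Such a machine has an initial vector, a matrix for each letter, and a linear output functional. Condition (a) is clear. For (b), take a direct sum with a machine whose states are the prefixes of the data.

In dimension $N$, a vector which gives nonzero output on some non-null string does so on one of length at most $N$. Applied to the difference of two machines, this gives (d) as in Lemma 1. For (c), compute for each $l\le N$ the span of the output functionals belonging to strings of length $l$. These spaces determine the least length of a counterexample, and then its letters one at a time.

Condition (e) is supplied by Beimel *et al.* (2000), the null string being given output $0$. Their algorithm takes time polynomial in the dimension and the length of the longest counterexample, and its conjectures have dimension at most that of the target. ∎

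## 9. THEOREM 5. MINIMUM AUTOMATON IDENTIFICATION WASTES DATA

A *minimum automaton identification rule* always guesses a smallest automaton which agrees with the data. *Enumeration by size* is the special case proposed by Gold: list the boxes in order of nondecreasing number of states, and guess the first which agrees.

**THEOREM 5.** *Let $U$ and $Y$ both contain $\{0,1\}$.*

1. *Every enumeration by size fails to be optimal for some cost. For $U=Y=\{0,1\}$, some fail both for the number of data and for total length.*
2. *For each $m\ge1$ there is a box with at most $6m+2$ states which no minimum automaton identification rule guesses from fewer than $m^2$ data.*
3. *For every rule, the worst case over boxes with at most $n$ states requires characteristic sets of $\Omega(pn\log n)$ data and of total length $\Omega(pn^2\log n)$. Thus the bounds of Theorems 2 and 3 have the best possible order.*

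*Proof of 1.* Under enumeration, $C\subseteq b$ is characteristic exactly when it disagrees with all earlier boxes. A box has one state exactly when its output depends only on the last letter.

Let $b^*$ be the first box with more than one state. Choose strings $z,z'$ with the same last letter $u$ such that $b^*(z)\ne b^*(z')$. Give cost $1$ to each single letter other than $u$, cost $p$ to $z$ and to $z'$, and cost $2p$ to all other strings.

A characteristic set for $b^*$ must contain two strings with the same last letter, so it costs at least $2p$. A one-state box has a characteristic set of cost $2p-1$. So its cheapest one uses only letters other than $u$ and at most one of $z,z'$. It may use either of these, since one-state boxes cannot tell them apart.

Let $f$ and $f'$ be the one-state boxes which agree with $b^*$ on the letters other than $u$, and on $z$ and $z'$ respectively. By symmetry assume that $f'$ is listed later than $f$. Choose a cheapest characteristic set for each box, using $z$ rather than $z'$ for the one-state boxes. The set for $f'$ must then contain $z$, so it disagrees with $b^*$.

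Replace the set for $b^*$ by the values of $b^*$ on $z'$ and the letters other than $u$. This costs $2p-1$. The only one-state box which agrees with the new set is $f'$, and there is no clash with $f'$. There is none with a later box, since the set of such a box disagrees with $b^*$. So these sets define a better rule.

For the second assertion, denote a one-state box by its outputs on $0$ and $1$. Let the list begin $(0,0),(1,1),(0,1)$. The first two boxes have characteristic sets $\emptyset$ and $\{0\to1\}$, while the third needs two data. Giving the third the set $\{1\to1\}$ creates no clash, and it lowers both the number of data and their length.

*Proof of 2.* Let $b$ have output $1$ on the strings $0^i101^i$ and $1^j010^j$, where $1\le i,j\le m$, and output $0$ elsewhere. It is realized with the following $6m+2$ states:

- an initial state and a dead state;
- the $2m$ states reached by $0^i$ and $1^j$;
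- the $2m$ states $q_i$ and $q'_j$ reached by $0^i1$ and $1^j0$;
- the $2m$ states which await a final $1^i$ or $0^j$.

In the minimum realization, $q_i$ and $q'_j$ are distinct, and each is reached by only one string. Replace them by one state which acts as $q_i$ on input $0$ and as $q'_j$ on input $1$. The resulting smaller automaton differs from $b$ exactly on $0^i110^j$ and $1^j001^i$. These $m^2$ pairs of strings are disjoint. A data set from which a minimum rule guesses $b$ must meet every pair.

*Proof of 3.* Let $n\ge4$, $m=\lfloor n/2\rfloor$, and $r=\lfloor\log_2(n/2)\rfloor$. Put

$$Z=\{0^iu0^j:\ 0\le i<m,\ u\in U-\{0\},\ 1\le j\le r\}.$$

Every $\{0,1\}$-valued box which vanishes outside $Z$ has at most $m+2^r\le n$ states. A chain of $m$ states counts $i$, and the letter $u$ loads an $r$-bit shift register. Thereafter input $0$ shifts out one bit and any other input clears the register. Running off the end of the chain also leads to the cleared register.

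Now use the edge count of Kirkpatrick *et al.* (2019). If two of these boxes differ only at $z$, then $z$ occurs in the characteristic set of at least one of them, or else the sets clash. So, for any cost $c$, the average cost of their characteristic sets is at least $\frac12\sum_{z\in Z}c(z)$. The set $Z$ has $(p-1)mr$ strings, of average length at least $m/2$. Both bounds follow. ∎

## REFERENCES

- ANGLUIN, D. (1987), Learning regular sets from queries and counterexamples, *Inform. Comput.* 75, 87–106.
- BEIMEL, A., BERGADANO, F., BSHOUTY, N. H., KUSHILEVITZ, E., AND VARRICCHIO, S. (2000), Learning functions represented as multiplicity automata, *J. ACM* 47, 506–530.
- BIRKENDORF, A., BÖKER, A., AND SIMON, H. U. (2000), Learning deterministic finite automata from smallest counterexamples, *SIAM J. Discrete Math.* 13, 465–491.
- BOHN, L., AND LÖDING, C. (2021), Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm, arXiv:2108.03735.
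- CHALOPIN, J., CHEPOI, V., MORAN, S., AND WARMUTH, M. K. (2022), Unlabeled sample compression schemes and corner peelings for ample and maximum classes, *J. Comput. System Sci.* 127, 1–28.
- DE LA HIGUERA, C. (1997), Characteristic sets for polynomial grammatical inference, *Machine Learning* 27, 125–138.
- FLOYD, S., AND WARMUTH, M. K. (1995), Sample compression, learnability, and the Vapnik-Chervonenkis dimension, *Machine Learning* 21, 269–304.
- GOLD, E. M. (1967), Language identification in the limit, *Inform. Contr.* 10, 447–474.
- GOLD, E. M. (1978), Complexity of automaton identification from given data, *Inform. Contr.* 37, 302–320.
- GOLDMAN, S. A., AND MAT﻿HIAS, H. D. (1996), Teaching a smarter learner, *J. Comput. System Sci.* 52, 255–267.
- HOPCROFT, J. E. (1971), An $n\log n$ algorithm for minimizing states in a finite automaton, *in* "Theory of Machines and Computations," pp. 189–196, Academic Press.
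- IBARRA, O. H., AND JIANG, T. (1991), Learning regular languages from counterexamples, *J. Comput. System Sci.* 43, 299–316.
- JANTKE, K. P., AND BEICK, H.-R. (1981), Combining postulates of naturalness in inductive inference, *Elektron. Informationsverarb. Kybernet.* 17, 465–484.
- KEARNS, M., AND VALIANT, L. G. (1994), Cryptographic limitations on learning Boolean formulae and finite automata, *J. ACM* 41, 67–95.
- KIRKPATRICK, D., SIMON, H. U., AND ZILLES, S. (2019), Optimal collusion-free teaching, *Proc. Machine Learning Res.* 98, 506–528.
- KUZMIN, D., AND WARMUTH, M. K. (2007), Unlabeled compression schemes for maximum classes, *J. Machine Learning Res.* 8, 2047–2081.
- MOORE, E. F. (1956), Gedanken-experiments on sequential machines, *in* "Automata Studies," pp. 129–153, Princeton Univ. Press.
- ONCINA, J., AND GARCÍA, P. (1992), Inferring regular languages in polynomial updated time, *in* "Pattern Recognition and Image Analysis," pp. 49–61, World Scientific.
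- PITT, L. (1989), Inductive inference, DFAs, and computational complexity, *in* "Analogical and Inductive Inference," pp. 18–44, Springer.
- PITT, L., AND WARMUTH, M. K. (1993), The minimum consistent DFA problem cannot be approximated within any polynomial, *J. ACM* 40, 95–142.
- PORAT, S., AND FELDMAN, J. A. (1991), Learning automata from ordered examples, *Machine Learning* 7, 109–138.
- TRAKHTENBROT, B. A., AND BARZDIN, YA. M. (1973), "Finite Automata: Behavior and Synthesis," North-Holland.
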